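# Calibrating Bottleneck k-Means of Persistence Diagrams with Distribution-Adapted Hilbert Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how faithfully k-means in a Hilbert space can represent k-means of persistence diagrams under the bottleneck distance, when the embedding must be stable (1-Lipschitz). On diagrams with at most $N$ points, every embedding fixed in advance loses a factor of at least $2N$ in the worst-case risk. We show that adapting the embedding to the distribution makes the loss polylogarithmic, with no margin or bi-Lipschitz assumption. For every distribution on such diagrams, (i) some stable embedding retains, from every center, a fraction $\Omega(1/\sqrt{\log N\log(N/\varepsilon)})$ of the distance to all but $\varepsilon$ of the mass, and (ii) if the second moment is finite, some stable embedding reproduces the risk of every set of $K$ centers within a factor $O(\log N\log(NK))$. Both bounds are optimal up to absolute constants when $N$ is large and $K,1/\varepsilon\le e^{\sqrt N}$. On a sample, a calibrated embedding is given by a semidefinite program of polynomial size.

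## 1 INTRODUCTION

Persistence diagrams summarize the topology of data across scales, but they do not form a vector space. They are therefore usually mapped into a Hilbert space before any learning takes place. The map may be fixed, as for landscapes [Bubenik, 2015] and images [Adams et al., 2017], or fitted to the data [Carrière et al., 2020, Majhi et al., 2026]. In either case one wants it to be stable, so that a small perturbation of a diagram changes its summary only slightly.

Stability does not prevent a summary from merging distinct clusters. Lee and Kim [2026] identified a condition that does. They assume that the landscape map retains a fraction $\alpha$ of the bottleneck distance from each diagram to its center. They deduce that the two k-means risks agree within a factor $\alpha^{-2}$ and, under a sample version of the condition, that well-separated labels are preserved. Their work leaves open whether a given distribution admits any stable summary of this kind, and how large $\alpha$ can be.

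Known embedding results give little encouragement. The space of all finite diagrams does not embed even coarsely into a Hilbert space [Bubenik and Wagner, 2020]; see also Carrière and Bauer [2019]. Diagrams with at most $N$ points embed with distortion polynomial in $N$ [Bate and García Pulido, 2022], and a polynomial loss is unavoidable. A sample of $n$ diagrams embeds with distortion $O(\log n)$ [Bourgain, 1985], but this bound deteriorates as data accumulate. The same is true of the improved bounds of Naor and Ren [2025] for subsets of $L_p$. The adaptive landmarks of Majhi et al. [2026] have a lower distortion bound under a non-interference hypothesis.

Two weaker notions come closer to the needs of clustering. Embeddings with slack have distortion $O(\log(1/\varepsilon))$ outside an $\varepsilon$ fraction of pairs [Abraham et al., 2005, 2011]. They may stretch the exceptional pairs, however, and expanders show that in general metric spaces they cannot be made stable. Embeddings with low average distortion are stable [Rabinovich, 2008, Naor, 2021], and $\ell_\infty^N$ has them with loss $O(\log N)$ [Matoušek, 1997, Naor, 2014]. They preserve only the total variance, which corresponds to a single cluster.

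We show that stability and slack can be achieved together on diagram space, and we determine the price. For every distribution on diagrams with at most $N$ points, there is a stable Hilbert embedding that satisfies the inequality assumed by Lee and Kim at *every* center, outside a set of mass $\varepsilon$, with
$$\alpha^{-2}=O\big(\log N\,\log(N/\varepsilon)\big).$$
Under a finite second moment, the exceptional sets can be absorbed. One stable embedding then calibrates all codebooks of size $K$ within a factor $O(\log N\log(NK))$, with no additive error and no dependence on the size or diameter of the support. For large $N$ and $K,1/\varepsilon\le e^{\sqrt N}$, both orders are optimal. By comparison, an embedding that does not depend on the distribution loses a factor of at least $2N$.

Our embedding is not the landscape map. It records the answers to an adaptive sequence of noisy questions about the diagram. The main step is to show that a stable question can always extract information at a nearly Euclidean rate, with a loss of only $\log N$.

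## 2 PRELIMINARIES

We write $u\lesssim v$ when $u\le Av$ for an absolute constant $A$. Logarithms are natural, and $N\ge2$ throughout.

**Persistence Diagrams.** Distances in the plane are measured in the $\ell_\infty$ norm. For $x\in\mathbb R^2$, put $\delta(x)=(x_2-x_1)/2$. This function is 1-Lipschitz, and above the diagonal it is the distance to the diagonal. A *diagram* is a finite multiset of points with $\delta>0$. Let $\mathcal D$ be the set of all diagrams, and $\mathcal D_N$ the set of those with at most $N$ points.

**Bottleneck Distance.** In a partial matching between two diagrams, a matched pair costs its distance and an unmatched point $x$ costs $\delta(x)$. The distance $d_B(D,D')$ is the minimum over partial matchings of the largest cost.

**Stable Embeddings.** A map $\Phi$ from a set of diagrams to $\ell_2$ is *stable* if $\|\Phi(D)-\Phi(D')\|\le d_B(D,D')$ for all $D,D'$ in that set. We do not require injectivity.

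## 3 SETUP AND NOTATIONS

Let $P$ be a Borel probability measure on $\mathcal D_N$, and let $D\sim P$. A *$K$-codebook* is a nonempty set $C\subset\mathcal D$ of at most $K$ centers. A center may have any number of points and need not lie in the support of $P$.

**Contracted Set.** For a stable $\Phi$, a center $c$ and $\alpha>0$, define
$$B_\alpha(c)=\{D:\ \|\Phi(D)-\Phi(c)\|<\alpha\,d_B(D,c)\}.$$

**Margins.** A diagram $D$ has *ratio margin greater than $r$* with respect to $C$ if some $c\in C$ satisfies $d_B(D,c')>r\,d_B(D,c)$ for every other $c'\in C$.

**Risk.** For a codebook $C$ and a finite set $M\subset\ell_2$, set
$$R_{\mathcal D}(C)=\mathbb E\min_{c\in C}d_B(D,c)^2,\qquad R_\Phi(M)=\mathbb E\min_{\mu\in M}\|\Phi(D)-\mu\|^2 .$$
Let $R^*$ be the infimum of $R_{\mathcal D}$ over $K$-codebooks. Hats denote the same quantities for the empirical measure of a sample. An *assignment rule* is a measurable map $T:\mathcal D_N\to\mathcal D$ with at most $K$ values.

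## 4 THEORETICAL PROPERTIES

Section 4.1 states the embedding theorem (Theorem 4.1) and its consequence for labels (Corollary 4.2). Section 4.2 removes the exceptional sets (Lemma 4.3) and calibrates the risk (Theorem 4.4). Section 4.3 treats an unknown distribution (Theorem 4.5), and Section 4.4 computes an embedding on a sample (Proposition 4.6). All proofs are in Appendix A.

### 4.1 DISTANCE AND LABEL PRESERVATION

For a sufficiently large absolute constant $A_0$, put
$$\alpha(N,\varepsilon)=\frac1{A_0\sqrt{\log N\,\log(N/\varepsilon)}}\le1 .$$

**Theorem 4.1** (Stable embedding with slack)**.** *For every probability measure $P$ on $\mathcal D_N$ and every $\varepsilon\in(0,1/2]$, there is a stable $\Phi:\mathcal D\to\ell_2$ such that, with $\alpha=\alpha(N,\varepsilon)$,*
$$P\big(B_\alpha(c)\big)\le\varepsilon\qquad\text{for every }c\in\mathcal D. \tag{1}$$

The embedding is chosen before the center, so (1) also covers centers found by optimizing in the embedded space. The upper Lipschitz bound has no exceptions. If $P$ is supported on diagrams of unbounded cardinality, one may choose $N$ with $P(\mathcal D_N)\ge1-\varepsilon$ and condition on $\mathcal D_N$. This gives (1) with $2\varepsilon$ on the right.

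The proof identifies an unknown diagram through randomized queries whose answer distributions are Lipschitz in Hellinger distance. Suppose the current uncertainty has radius $R$. We find a query with Lipschitz constant $O(\sqrt{b\log N}/R)$ that reveals $\Omega(b)$ units of information, for some $b\ge1$. Giving this query amplitude $R$ in the embedding adds $O(b\log N)$ to the squared Lipschitz constant, whatever the scale. After $O(\log(N/\varepsilon))$ units, the answers distinguish the diagram from all but $\varepsilon$ of the population. A minimax argument makes this true for every diagram simultaneously.

**Corollary 4.2** (Label preservation)**.** *Let $P$ be a probability measure on $\mathcal D_N$, let $K\ge1$ and let $\varepsilon\in(0,1/2]$. There is a stable $\Phi:\mathcal D\to\ell_2$ with the following property. For every $K$-codebook $C$, outside a set of $P$-mass at most $\varepsilon$, each diagram with ratio margin greater than $1/\alpha(N,\varepsilon/K)$ has the same nearest center before and after embedding.*

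### 4.2 CALIBRATING THE DIAGRAM-SPACE RISK

A set of small mass can carry most of the risk, so we apply Theorem 4.1 to a reweighted distribution. Assume $\mathbb E\,d_B(D,\emptyset)^2<\infty$. Let $C_0\subset\mathcal D_N$ be a $K$-codebook with $R_{\mathcal D}(C_0)\le\gamma R^*$, where $\gamma\ge1$. Put $\rho(D)=\min_{c\in C_0}d_B(D,c)$ and
$$P'=\frac12\,\frac{\rho^2P}{R_{\mathcal D}(C_0)}+\frac12\,\mathrm{Unif}(C_0). \tag{2}$$
If $R_{\mathcal D}(C_0)=0$, put $P'=\mathrm{Unif}(C_0)$.

**Lemma 4.3** (Absorbing the exceptional sets)**.** *In this setting, let $\Phi$ be stable on a set $\mathcal X\supset C_0\cup\operatorname{supp}P$. Suppose $P'(B_\alpha(c))\le\varepsilon$ for all $c\in\mathcal X$, where $32K\gamma\varepsilon\le\alpha^2\le1$. Then every assignment rule $T$ with values in $\mathcal X$ satisfies*
$$\mathbb E\,d_B(D,T(D))^2\le4\alpha^{-2}\,\mathbb E\|\Phi(D)-\Phi(T(D))\|^2 .$$

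Since $\alpha(N,\varepsilon)$ depends only logarithmically on $\varepsilon$, there is an absolute constant $A_1$ such that
$$\varepsilon=(A_1NK\gamma)^{-2}\quad\text{satisfies}\quad200K\gamma\varepsilon\le\alpha(N,\varepsilon)^2. \tag{3}$$

**Theorem 4.4** (Calibration for every distribution)**.** *Let $P$ be a probability measure on $\mathcal D_N$ with $\mathbb E\,d_B(D,\emptyset)^2<\infty$, and let $K\ge1$. There are a stable $\Phi:\mathcal D\to\ell_2$ and a factor $\Gamma\lesssim\log N\log(NK)$ such that every $K$-codebook $C\subset\mathcal D$ satisfies*
$$R_\Phi(\Phi(C))\ \le\ R_{\mathcal D}(C)\ \le\ \Gamma\,R_\Phi(\Phi(C)). \tag{4}$$
*The same two inequalities hold for the mean squared errors of every assignment rule.*

Lee and Kim [2026, Theorems 4.4 and 4.5] obtain this sandwich for landscapes under their bi-Lipschitz assumption. Theorem 4.4 provides a summary for which it holds without that assumption. Their excess-risk bound follows as well. With $R_\Phi^*=\inf_CR_\Phi(\Phi(C))\le R^*$, inequality (4) gives
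$$R_{\mathcal D}(C)-R^*\le\Gamma\{R_\Phi(\Phi(C))-R^*_\Phi\}+(\Gamma-1)R^*_\Phi .$$

### 4.3 LEARNING THE EMBEDDING

Theorem 4.1 uses the distribution $P$. An embedding fitted only to the empirical measure might separate the sample and collapse unseen diagrams. For diagrams in a bounded window, polynomially many samples suffice to prevent this, up to a prescribed resolution. Let $\mathcal D_N^1$ consist of the diagrams in $\mathcal D_N$ whose points lie in $[0,1]^2$.

**Theorem 4.5** (Sample complexity)**.** *Let $\varepsilon,r,\zeta\in(0,1/2]$ and $H=N\log(1/r)$. There is a rule that maps*
$$n\lesssim\varepsilon^{-2}H\big(H+\log(1/(\varepsilon\zeta))\big)$$
*independent samples to a stable $\Phi:\mathcal D\to\ell_2$ and has the following property. For every $P$ on $\mathcal D_N^1$, with probability at least $1-\zeta$, all $c\in\mathcal D_N^1$ satisfy*
$$P\big\{D:\ \|\Phi(D)-\Phi(c)\|<\alpha(N,\varepsilon/16)\,d_B(D,c)-r\big\}\le\varepsilon .$$

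We make no claim about the running time of this rule.

### 4.4 ALGORITHMIC PROCEDURE

On a finite sample, condition (1) has a relaxation that is convex in the Gram matrix of $\Phi$. Algorithm 1 solves this relaxation, runs k-means in the Hilbert space, and then applies the snapping step of Lee and Kim [2026].

> **Algorithm 1:** k-means with a calibrated embedding.
>
> **Input:** a sample $S\subset\mathcal D_N$ and a $K$-codebook $C_0\subset S$ with $\widehat R_{\mathcal D}(C_0)\le\gamma\widehat R^*$, where $\gamma\ge1$.
>
> 1. Form $P'$ from the empirical measure by (2). Take $\varepsilon$ from (3) and $\alpha=\alpha(N,\varepsilon)$.
> 2. Find a stable $\Phi:S\to\ell_2$ such that, for each $c\in S$,
> $$\sum_{D\ne c}P'(D)\Big(1-\frac{\|\Phi(D)-\Phi(c)\|^2}{\alpha^2d_B(D,c)^2}\Big)_+\le\varepsilon .$$
> 3. Run any k-means method on $\Phi(S)$, obtaining $M=\{\mu_1,\dots,\mu_K\}$.
> 4. Let $c_k^{\rm snap}$ minimize $\|\Phi(D)-\mu_k\|$ over $D\in S$.
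>
> **Output:** $\Phi$ and $C^{\rm snap}=\{c_1^{\rm snap},\dots,c_K^{\rm snap}\}$.

**Proposition 4.6** (Guarantee after snapping)**.** *Step 2 is a feasible semidefinite program of size polynomial in $|S|$. Every solution $\Phi$ and every choice of $M$ in Step 3 satisfy*
$$\widehat R_{\mathcal D}(C^{\rm snap})\lesssim\log N\,\log(NK\gamma)\,\widehat R_\Phi(M),\qquad\min_{|M'|\le K}\widehat R_\Phi(M')\le4\widehat R^* .$$

The factor does not depend on the sample size, and the quality of $C_0$ enters only through $\log\gamma$. The program uses all pairwise bottleneck distances. It therefore supplies a faithful representation of the sample, but no speedup over direct metric clustering.

## 5 EXTREMAL EXAMPLES

### 5.1 ADAPTED EMBEDDINGS

Products of subdivided expanders show that neither logarithm can be removed. The construction combines the expander obstruction of Linial et al. [1995] with simultaneous coordinate moves, in the spirit of metric cotype [Mendel and Naor, 2008].

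**Theorem 5.1** (Sharpness)**.** *Let $N$ exceed a suitable absolute constant.*

1. *For $1\le K\le e^{\sqrt N}$, there is a finitely supported $P$ on $\mathcal D_N$ such that every stable $\Phi$ satisfying (4) for all $K$-codebooks has $\Gamma\gtrsim\log N\log(NK)$.*
2. *For $e^{-\sqrt N}\le\varepsilon\le1/2$, there is a finitely supported $P$ on $\mathcal D_N$ such that every stable $\Phi$ satisfying (1) has $\alpha^{-2}\gtrsim\log N\log(N/\varepsilon)$.*

### 5.2 FIXED EMBEDDINGS

A standard differentiation argument shows that dependence on $P$ is necessary.

**Proposition 5.2** (Cost of ignoring the distribution)**.** *If one stable $\Phi$ satisfies (4) for all finitely supported $P$ on $\mathcal D_N$ and all one-point codebooks, then $\Gamma\ge2N$.*

For a fixed number of clusters, adaptation thus reduces the worst-case calibration factor from at least $2N$ to order $\log^2N$.

## 6 CONCLUSION

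Every distribution with finite second moment on diagrams with at most $N$ points has a stable Hilbert surrogate for bottleneck k-means. For large $N$ and $K\le e^{\sqrt N}$, the best calibration factor that can be guaranteed is $\Theta(\log N\log(NK))$. Our general construction uses minimax and compactness arguments. It remains open whether a summary that can be evaluated quickly on new diagrams attains the same bound.

# Appendix

## A PROOFS

Sections A.1–A.4 prove Theorem 4.1, and Section A.5 proves the remaining statements. Several devices come from earlier work.

- The alternative between a dense ball and a useful test is in the spirit of Indyk [2001]. Localization through successive scales is used by Naor and Ren [2025].
- The queries in Lemma A.3 are rate-distortion channels [Blahut, 1972]. Their parameter is selected by a discrete form of Herbst's argument [Ledoux, 2001].
- Bottleneck matching is analyzed through Hall's theorem and the boundaries of planar regions by Leighton and Shor [1989].
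- Hellinger distances between transcripts are central to Bar-Yossef et al. [2004]. Our measure of progress is the function of Gallager [1965].

### A.1 STABLE QUERIES

For probability vectors $p,p'$, let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard inequalities
$$\|p-p'\|_1\le2h(p,p'),\qquad h(p,p')^2\le\min\{2,\mathrm{KL}(p\|p')\},\qquad\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p').$$

A *query* $\kappa$ on a metric space $(V,d)$ assigns to each $x\in V$ a distribution $\kappa(x)=\kappa(\cdot|x)$ on a finite set of answers. It is *$\beta$-stable* if $h(\kappa(x),\kappa(y))\le\beta d(x,y)$. Its *information* under a finitely supported distribution $\nu$ is
$$I(\kappa,\nu)=\min_w\mathbb E_{x\sim\nu}\mathrm{KL}(\kappa(x)\|w).$$
The minimum is attained at $w=\mathbb E_\nu\kappa(x)$. Since $\mathrm{KL}\ge0$,
$$I(\kappa,\nu)\ge\nu(W)\,I(\kappa,\nu(\cdot|W))\qquad\text{whenever }\nu(W)>0. \tag{5}$$

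**Lemma A.1** (Gating)**.** *Let $f:V\to\mathbb R$ be 1-Lipschitz, let $t>0$, and let $\kappa$ be a $\beta$-stable query on $\{f<2t\}$. There is a $(\beta+2/t)$-stable query $\kappa'$ on $V$, with one new answer $*$, that equals $\kappa$ on $\{f\le t\}$ and always answers $*$ on $\{f\ge2t\}$.*

*Proof.* Put $\vartheta(x)=\frac\pi2\min\{1,(f(x)/t-1)_+\}$. Answer $*$ with probability $\sin^2\vartheta(x)$, and otherwise use $\kappa$. Then
$$h(\kappa'(x),\kappa'(y))^2=2-2\cos(\vartheta(x)-\vartheta(y))+\cos\vartheta(x)\cos\vartheta(y)\,h(\kappa(x),\kappa(y))^2,$$
where the last term is zero if either cosine vanishes. This is at most $|\vartheta(x)-\vartheta(y)|^2+\beta^2d(x,y)^2$. □

We call this *gating by $f$ at level $t$*. When $\kappa$ has the single answer "pass", we call $\kappa'$ the *soft test* of $f$ at level $t$ and read $*$ as "fail". A soft test satisfies $h\le|\vartheta(x)-\vartheta(y)|$.

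**Lemma A.2** (Ball alternative)**.** *Let $\nu$ be a distribution on a finite metric space. Let $R$ be the least radius of a closed ball of mass at least $9/10$, and suppose $R>0$. Then at least one of the following holds.*

*(a) Every set of diameter at most $R/2$ has mass less than $1/10$.*

*(b) For some point $c$, the soft test of $d(\cdot,c)$ at level $R/2$ has information at least $(\log2)/10$.*

*Proof.* If (a) fails, choose $c$ in a set that violates it. The test always passes on that set. It always fails on $\{d(\cdot,c)\ge R\}$, which has mass greater than $1/10$ by minimality of $R$. Every $w$ gives probability at most $1/2$ to one of the two answers, and (b) follows. □

### A.2 QUERIES IN QUOTIENTS OF $\ell_\infty^k$

In this subsection, $E$ is a subspace of $\ell_1^k$ with $k\ge2$. We write $Y=E^*$ for its dual normed space and put $\lambda=\log(2k)>1$.

**Lemma A.3** (Bounded distributions)**.** *Let $\nu$ be a finitely supported distribution on $Y$ with mean $\bar y$. Suppose $\|y-\bar y\|\le R$ on its support and $\mathbb E\|y-\bar y\|\ge\eta R>0$. For some $b\in[1,\lambda]$, there is a $2\sqrt{b\lambda}/(\eta R)$-stable query on $Y$ with $2k$ answers and information at least $\eta^2b/32$.*

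*Proof.* Normalize so that $\bar y=0$ and $R=1$. For a probability vector $p=(p^+,p^-)\in\mathbb R^{2k}$, put $u(p)=p^+-p^-$. Let $\mathcal P$ be the compact convex set of those $p$ with $u(p)\in E$. Then $u(\mathcal P)$ is the unit ball of $E$. Indeed, one can take the positive and negative parts of a vector in that ball and split the unused mass equally between $p_1^+$ and $p_1^-$.

For $\beta>0$, define
$$g(\beta)=\max_{\kappa:\operatorname{supp}\nu\to\mathcal P}\Big\{\mathbb E\langle u(\kappa(y)),y\rangle-\beta^{-1}I(\kappa,\nu)\Big\}.$$
Let $\kappa_\beta$ be a maximizer, $I_\beta$ its information, and $w=\mathbb E\kappa_\beta(y)\in\mathcal P$.

*Stability.* By the variational definition of $I$, for each $y\in\operatorname{supp}\nu$ the vector $\kappa_\beta(y)$ maximizes
$$F_y(p)=\beta\langle u(p),y\rangle-\mathrm{KL}(p\|w)$$
over $\mathcal P$. The maximizer is unique, and we use this rule to define $\kappa_\beta$ on all of $Y$.

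After extending $y$ linearly to $\mathbb R^k$, we see that $-F_y$ is, up to a constant, the divergence from an exponential tilt of $w$. The Pythagorean inequality for information projections onto convex sets [Csiszár, 1975] therefore gives $F_y(p)-F_y(p')\ge\mathrm{KL}(p'\|p)$ for $p=\kappa_\beta(y)$ and every $p'\in\mathcal P$. Take $p'=\kappa_\beta(y')$ and add the symmetric inequality:
$$2h(p,p')^2\le\beta\langle u(p)-u(p'),y-y'\rangle\le2\beta\,h(p,p')\,\|y-y'\|.$$
Thus $\kappa_\beta$ is $\beta$-stable.

*Choice of $\beta$.* Using $\kappa_\beta$ as a competitor at $\beta/2$ gives
$$g(\beta/2)\ge g(\beta)-I_\beta/\beta. \tag{6}$$
Put $b_j=4^{-j}\lambda$ and $\beta_j=2\sqrt{b_j\lambda}/\eta$. Choosing $u(\kappa(y))$ to be a norming vector for $y$, and using $I\le\lambda$, gives $g(\beta_0)\ge\eta/2$.

Let $m$ be the first index with $b_m<1$. If $I_{\beta_j}\ge b_j/4$ for some $j<m$, take $b=b_j$. Otherwise (6) yields
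$$g(\beta_m)\ge\frac\eta2-\sum_{j<m}\frac{\eta\,2^{-j}}8\ge\frac\eta4 .$$
In this case, take $\kappa=\kappa_{\beta_m}$ with its mean $w$. Since $\mathbb Ey=0$,
$$\eta/4\le\mathbb E\langle u(\kappa(y))-u(w),y\rangle\le\mathbb E\|\kappa(y)-w\|_1\le\sqrt{2I_{\beta_m}} .$$
The lemma then holds with $b=1$. □

**Lemma A.4** (Spread distributions)**.** *Let $r>0$. Suppose a finitely supported distribution $\nu$ on $Y$ gives mass at most $1/2$ to every set of diameter at most $r$. For some $b\in[1,\lambda]$, there is an $18\sqrt{b\lambda}/r$-stable query on $Y$ with at most $2k$ answers and information $\gtrsim b$.*

*Proof.* Apply Lemma A.2 to $\operatorname{supp}\nu$. Its radius satisfies $R>r/2$. In case (b), use the soft test with $b=1$.

In case (a), condition on a ball of radius $R$ and mass at least $9/10$. All its points are within $2R$ of the conditional mean. Those within $R/4$ of that mean have conditional mass less than $1/9$. Apply Lemma A.3 with radius $2R$ and $\eta=1/9$, and then use (5). □

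### A.3 QUERIES ON DIAGRAMS

Fix a scale $s>0$. Let $n_D(z,t)$ count the points of $D$ at distance at most $t$ from $z$. For grid points $z\in s\mathbb Z^2$ with $\delta(z)\ge4s$, and integers $j\ge1$, define
$$f_{z,j}(D)=\big(4s-\operatorname{dist}_j(z,D)\big)_+ .$$
Here $\operatorname{dist}_j$ is the distance to the $j$-th nearest point, taken to be infinite if $|D|<j$. A point is within $4s$ of at most $81$ grid points. Hence the vector $f(D)$ has at most $81N$ nonzero coordinates when $D\in\mathcal D_N$.

The map $f$ is 1-Lipschitz into $\ell_\infty$. To see this, let $t=d_B(D,D')$ and suppose $f_{z,j}(D)=4s-r>t$. The $j$ points of $D$ nearest to $z$ have $\delta\ge4s-r>t$. An optimal matching must therefore send them to points of $D'$ within $r+t$ of $z$. Thus $f_{z,j}(D')\ge f_{z,j}(D)-t$, and this inequality is trivial when $f_{z,j}(D)\le t$.

For $D_1\in\mathcal D_N$, set $U=\{D\in\mathcal D_N:\|f(D)-f(D_1)\|_\infty<s\}$. The definition of $f$ gives
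$$n_D(z,2s)\le n_{D_1}(z,3s)\le n_D(z,4s)\qquad(D\in U,\ z\in s\mathbb Z^2,\ \delta(z)\ge4s). \tag{7}$$
Diagrams in $U$ thus have similar local counts, although they may still be far apart. The next lemma detects this by a linear map.

**Lemma A.5** (Linearization)**.** *With $k=324N$, there are a subspace $E\subset\ell_1^k$ and a map $\Theta:U\to E^*$ such that, for $D,D'\in U$:*

1. *if $d_B(D,D')\le s$, then $\|\Theta D-\Theta D'\|\le d_B(D,D')$;*
2. *if $d_B(D,D')>40s$, then $\|\Theta D-\Theta D'\|\ge s/33$.*

*Proof.* Let $Z$ consist of the grid points $z$ with $\delta(z)\ge6s$ and $n_{D_1}(z,4s)\ge1$. At most $k$ grid edges touch $Z$, and all sums over $e$ below run over these edges. Let $z_e$ be the left or lower endpoint of $e$. Then $\delta(z_e)\ge5s$, so (7) applies at $z_e$. Give $e$ the weight
$$m_e=n_{D_1}(z_e,3s)+1/k .$$

For a grid function $\varphi$ vanishing outside $Z$, let $\nabla_e\varphi$ be its increment along $e$. Put $u_\varphi=(m_e\nabla_e\varphi/s)_e\in\ell_1^k$, padding with zeros. The linear map $\varphi\mapsto u_\varphi$ is injective, and we let $E$ be its image. Extend $\varphi$ bilinearly to each grid square, and define
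$$\langle u_\varphi,\Theta D\rangle=\sum_{x\in D}\varphi(x).$$

*Part 1.* Take an optimal matching, of cost $t\le s$. Unmatched points have $\delta\le s$, so $\varphi$ vanishes at them. If $x\in D$ is matched to $x'$, every square meeting the segment $[x,x']$ has its vertices within $2s$ of $x$. Hence
$$|\varphi(x)-\varphi(x')|\le\frac ts\sum_{e:\ \|z_e-x\|_\infty\le2s}|\nabla_e\varphi| .$$
Summing over $x$ and using (7) gives $|\langle u_\varphi,\Theta D-\Theta D'\rangle|\le t\|u_\varphi\|_1$.

*Part 2.* After possibly exchanging $D$ and $D'$, there is a submultiset $S\subset D$, consisting of points with $\delta>40s$, such that fewer than $|S|$ points of $D'$ lie within $40s$ of $S$. Otherwise, in the bipartite graph joining points within $40s$, Hall's theorem would give one matching covering all points of $D$ with $\delta>40s$, and another doing the same for $D'$. By the theorem of Mendelsohn and Dulmage [1958], a single matching would then cover both sets, so that $d_B(D,D')\le40s$.

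Put $r(x)=\operatorname{dist}(x,S)/s$ and
$$\psi(x)=\min\{1,(30-r(x))_+/20\}.$$
Note that $\psi(x)>0$ implies $\delta(x)>10s$. Let $\varphi=\psi$ on $Z$, and let $\varphi=0$ at the other grid points.

If a grid square contains a point of $D$ or $D'$, then (7) shows that each of its vertices with $\psi>0$ lies in $Z$. For $x\in D\cup D'$, the value $\varphi(x)$ is therefore an average of values of $\psi$ within distance $s$ of $x$. At such points, $\varphi=1$ when $r=0$, $\varphi\ge1/4$ when $r\le24$, $\varphi\le3/4$ when $r\ge16$, and $\varphi=0$ when $r\ge31$. Define
$$n_{\rm in}=\#\{x\in D:0<r(x)\le24\},\qquad n_{\rm out}=\#\{x\in D':16\le r(x)\le40\}.$$
Then $\sum_D\varphi\ge|S|+n_{\rm in}/4$ and $\sum_{D'}\varphi\le|S|-1-n_{\rm out}/4$. Consequently,
$$\langle u_\varphi,\Theta D-\Theta D'\rangle\ge1+(n_{\rm in}+n_{\rm out})/4. \tag{8}$$

It remains to bound $s\|u_\varphi\|_1$. The terms $1/k$ in the weights contribute at most $1$. If $n_{D_1}(z_e,3s)\ge1$, both endpoints of $e$ are within $4s$ of $D_1$, so $\varphi=\psi$ at both. For such an edge, $|\nabla_e\varphi|\le1/20$, and the increment vanishes unless $9<r(z_e)<31$. There are two cases.

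- If $9<r(z_e)\le20$, bound $n_{D_1}(z_e,3s)$ by $n_D(z_e,4s)$. This counts only points included in $n_{\rm in}$.
- If $20<r(z_e)<31$, bound it by $n_{D'}(z_e,4s)$. This counts only points included in $n_{\rm out}$.

Each point is counted for at most $162$ edges. Thus $s\|u_\varphi\|_1\le1+8.1(n_{\rm in}+n_{\rm out})$, which is at most $33$ times the right side of (8). □

From now on, put
$$\ell=10+\log N,\qquad\theta=1/\ell,\qquad a=1-\theta .$$
For a function $F\ge0$, write $\|F\|_{a,\nu}=(\mathbb E_\nu F^a)^{1/a}$. Since $a<1$, this expression is superadditive in $F$.

**Proposition A.6** (One informative query)**.** *There is an absolute constant $A_2\ge1$ with the following property. Let $\nu$ be a distribution on a finite set $V\subset\mathcal D_N$ with no atom of mass at least $9/10$. There exist $c\in V$, $R>0$, $b\in[1,\ell]$ and an $O(\sqrt{b\ell}/R)$-stable query $\kappa$ on $V$ that always answers $*$ when $d_B(\cdot,c)\ge2R$ and satisfies*
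$$\sum_z\|\kappa(z|\cdot)\|_{a,\nu}\le\exp(-\theta b/A_2). \tag{9}$$

*Proof.* We first construct a query with at most $e^\ell$ answers and with $I(\kappa,\nu)\gtrsim b$ in place of (9).

Take $R$ from Lemma A.2. In case (b), the soft test works with $b=1$. In case (a), let $\nu_1$ be $\nu$ conditioned on a ball of radius $R$ and mass at least $9/10$, and let $c$ be its center. Put $s=R/80$. Every set of diameter at most $40s$ has $\nu_1$-mass less than $1/9$.

It suffices to find an $O(\sqrt{b\ell}/s)$-stable query on $V$ with information $\gtrsim b$ under $\nu_1$. We then gate it by $d_B(\cdot,c)$ at level $R$ and use (5).

*Case 1: for some $D_1\in V$, the set $W=\{D:\|f(D)-f(D_1)\|_\infty\le s/2\}$ has $\nu_1$-mass at least $2/9$.* By Lemma A.5(2), the image of $\nu_1(\cdot|W)$ under $\Theta$ gives mass at most $1/2$ to every set of diameter at most $s/34$. Compose the query of Lemma A.4 with $\Theta$. The result is $O(\sqrt{b\ell}/s)$-stable on $U\cap V$: use Lemma A.5(1) for pairs within distance $s$, and $h\le\sqrt2$ for the others. Gate it by $\|f(\cdot)-f(D_1)\|_\infty$ at level $s/2$. By (5), the resulting query has information $\gtrsim b$.

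*Case 2: there is no such $D_1$.* Independent $D,D'\sim\nu_1$ then satisfy $\|f(D)-f(D')\|_\infty\le s/2$ with probability less than $2/9$. Assign the coordinates of $f$ independently and uniformly to $k=6000N$ buckets. Let $F_i$ be the maximum of the coordinates in bucket $i$, or zero if it is empty. Then $F:V\to\ell_\infty^k$ is 1-Lipschitz.

For a given pair, a coordinate attaining $\|f(D)-f(D')\|_\infty$ shares its bucket with another nonzero coordinate of either vector with probability at most $162N/k<1/36$. Hence some assignment satisfies
$$\Pr\{\|F(D)-F(D')\|_\infty\le s/2\}\le1/4 .$$
Under the image of $\nu_1$, every set of diameter at most $s/2$ then has mass at most $1/2$. Compose $F$ with the query of Lemma A.4 for $E=\ell_1^k$.

In either case, the final query has at most $12000N+2\le e^\ell$ answers.

*From information to (9).* Put $w_z=\mathbb E_\nu\kappa(z|x)$, and discard answers with $w_z=0$. Let $L_z(x)=\kappa(z|x)/w_z$. Then
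$$I(\kappa,\nu)=\sum_zw_z\,\mathbb E_\nu[L_z\log L_z-L_z+1].$$
The term indexed by $z$ is at most $w_z\log(1/w_z)\le\sqrt{w_z}$. Answers with $w_z<e^{-A\ell}$ therefore contribute at most $e^{\ell-A\ell/2}$. Since $I\gtrsim1$, this is at most $I/2$ for a large absolute constant $A$.

For the remaining answers, $L_z\le e^{A\ell}$. On $[0,e^{A\ell}]$ we have
$$aL+\theta-L^a\ge a\theta e^{-A}(L\log L-L+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $a\theta L^{-1-\theta}\ge a\theta e^{-A}/L$. The left side is nonnegative for every $L\ge0$. Since $\mathbb E_\nu L_z^a\le1$,
$$\sum_z\|\kappa(z|\cdot)\|_{a,\nu}\le\sum_zw_z\mathbb E_\nu L_z^a=1-\sum_zw_z\mathbb E_\nu[aL_z+\theta-L_z^a]\le1-\tfrac12a\theta e^{-A}I .$$
As $I\gtrsim b$, this proves (9). □

### A.4 FROM QUERIES TO AN EMBEDDING

Let $V\subset\mathcal D_N$ be finite with $|V|\ge2$, and write $d=d_B$. A *strategy* is a finite rooted tree. Each internal node $v$ carries a query $\kappa_v$ on $V$, and its children correspond to the answers. Let $p_v(x)$ be the probability that input $x$ reaches $v$. Discard nodes that no input reaches, and put
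$$\Delta_v=\operatorname{diam}\{x:p_v(x)>0\}.$$
These numbers do not increase along a path from the root. Let $\mathbf p_x$ be the distribution of the leaf reached by $x$, and write $h_v(x,y)=h(\kappa_v(x),\kappa_v(y))$.

**Lemma A.7** (Embedding a strategy)**.** *Every strategy defines a map $\Psi:V\to\ell_2$ such that*
$$d(x,y)^2\,h(\mathbf p_x,\mathbf p_y)^2\le\|\Psi(x)-\Psi(y)\|^2\le\max_{\rm paths}\sum_v\Delta_v^2\,h_v(x,y)^2 .$$
*The last sum runs over the internal nodes of a root-to-leaf path.*

*Proof.* Put $\Delta_v'=\Delta_v$ at internal nodes and $\Delta_v'=0$ at leaves. For each non-root node $v$, define
$$\Psi_v(x)=\sqrt{\big(\Delta_{{\rm parent}(v)}^2-\Delta_v'^{\,2}\big)\,p_v(x)} .$$
Fix $x,y$, and let $e_v=(\sqrt{p_v(x)}-\sqrt{p_v(y)})^2$. At an internal node,
$$J_v:=\sum_{v'\text{ child of }v}e_{v'}-e_v=\sqrt{p_v(x)p_v(y)}\;h_v(x,y)^2 .$$
Since $e_{\rm root}=0$, summation over the tree gives
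$$\|\Psi(x)-\Psi(y)\|^2=\sum_v\Delta_v^2J_v,\qquad h(\mathbf p_x,\mathbf p_y)^2=\sum_vJ_v .$$
If $J_v>0$, both inputs reach $v$, so $\Delta_v\ge d(x,y)$. This gives the lower bound. For the upper bound, use $\sqrt{p_v(x)p_v(y)}\le(p_v(x)+p_v(y))/2$, which bounds the first sum by an average over paths. □

*Proof of Theorem 4.1.* In Steps 1–4, we assume that $P$ is supported on $V$, and we construct the embedding on $V$ for centers in $V$. Put
$$b_*=\frac{A_2}a\big(\log(9/\varepsilon)+\ell\log10\big)\lesssim\log(N/\varepsilon).$$

**Step 1: a strategy for a given prior.** A *descent to $(c,t)$* applies the soft tests of $d(\cdot,c)$ at levels $2^Jt,2^{J-1}t,\dots,t$, and stops at the first failure. Here $J\ge0$ is chosen so that $2^Jt\ge\operatorname{diam}V$.

At the node testing level $2^jt$, we have $\Delta_v\le8\cdot2^jt$. Also, $h_v(x,y)$ is at most $2/(2^jt)$ times the length of the part of $[2^jt,2^{j+1}t]$ lying between $d(x,c)$ and $d(y,c)$. These lengths sum to at most $d(x,y)$. A descent with any number of levels therefore satisfies
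$$\sum_v\Delta_v^2h_v(x,y)^2\le256\,d(x,y)^2. \tag{10}$$
If all the tests pass, the next node has $\Delta_v\le4t$.

Fix a distribution $\omega$ with full support on $V$. We build a strategy in rounds, each with a *charge* $b$. At the first node $v$ of a round, let $\nu_v(x)\propto\omega(x)p_v(x)^a$.

- If $\nu_v$ has an atom $c$ of mass at least $9/10$, descend to $(c,t)$, where $2t$ is the least positive distance in $V$. The input $c$ always passes every test, and no other input does. Declare that outcome a *resolved* leaf. The charge is $b=1$.
- Otherwise, take $c,R,b,\kappa$ from Proposition A.6 for $\nu_v$. Descend to $(c,2R)$, and apply $\kappa$ if every test passes. The charge is $b$.

All outcomes other than resolved leaves are *open*. Start a new round at each open outcome, unless the total charge on its path is at least $b_*$. The tree is finite, and every path has total charge at most $b_*+\ell$.

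The query $\kappa$ is applied at a node with $\Delta_v\le8R$. By (10), a round with charge $b$ therefore contributes $O(b\ell)\,d(x,y)^2$ to the path sum. Hence every path satisfies
$$\sum_v\Delta_v^2h_v(x,y)^2\le A_3\,\ell(b_*+\ell)\,d(x,y)^2\qquad(x,y\in V), \tag{11}$$
where $A_3$ is an absolute constant.

**Step 2: progress.** For a round starting at $v$, we claim that
$$\sum_{v'\text{ open outcome}}\|p_{v'}/p_v\|_{a,\nu_v}\le e^{-\theta b/A_2}.$$
In the first kind of round, superadditivity bounds the sum by $\|\mathbf 1_{x\ne c}\|_{a,\nu_v}\le1/10$. In the second, merging all failures with the answer $*$ gives exactly $\kappa$. This holds because inputs within $2R$ of $c$ pass every test, while $\kappa$ always answers $*$ on the other inputs. The claim then follows from superadditivity and (9).

We have $\|p_{v'}\|_{a,\omega}=\|p_v\|_{a,\omega}\|p_{v'}/p_v\|_{a,\nu_v}$, and every open leaf has total charge at least $b_*$. Induction over the rounds gives
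$$\sum_{\tau\text{ open leaf}}\|p_\tau\|_{a,\omega}\le e^{-\theta b_*/A_2}. \tag{12}$$

Let $Q(\tau)=\sum_yP(y)p_\tau(y)$, which is a distribution on the leaves. Call $\tau$ *uninformative for $x$* if it is open and $p_\tau(x)\le(9/\varepsilon)Q(\tau)$. Let $\xi(x)$ be the probability that $x$ reaches such a leaf. By Hölder's inequality, (12) and the choice of $b_*$,
$$\mathbb E_\omega\xi\le(9/\varepsilon)^\theta\sum_{\tau\text{ open}}Q(\tau)^\theta\|p_\tau\|_{a,\omega}^a\le(9/\varepsilon)^\theta e^{-a\theta b_*/A_2}=\frac1{10}. \tag{13}$$

**Step 3: removing the prior.** Let $\Xi\subset[0,1]^V$ be the set of vectors $\xi$ produced by the strategies above, as $\omega$ varies. Some convex combination of them has every coordinate below $1/9$. Otherwise, a separating hyperplane would give a distribution $\omega_0$ with $\mathbb E_{\omega_0}\xi\ge1/9$ for all $\xi\in\Xi$. The prior $0.99\,\omega_0+0.01\,\mathrm{Unif}(V)$ would then contradict (13).

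Realize this convex combination by a root query that ignores its input and selects a strategy at random. This query has $h_v=0$. It also multiplies $p_\tau$ and $Q(\tau)$ by the same factor. We obtain a single strategy that satisfies (11) and has $\xi(x)<1/9$ for every $x\in V$.

**Step 4: separation.** Fix $x\in V$. Let $G$ be the set of leaves that $x$ can reach and that are not uninformative for $x$. Then $\mathbf p_x(G)\ge8/9$. No other input reaches a resolved leaf in $G$, so
$$\sum_{y\ne x}P(y)\,\mathbf p_y(G)\le\sum_{\tau\in G\text{ open}}Q(\tau)\le\varepsilon/9 .$$
By Markov's inequality, all $y\ne x$ outside a set of $P$-mass at most $\varepsilon$ satisfy $\mathbf p_y(G)\le1/9$. For these $y$, we have $h(\mathbf p_x,\mathbf p_y)\ge7/9$.

By Lemma A.7 and (11), the map $\Psi/\sqrt{A_3\ell(b_*+\ell)}$ is stable on $V$. It satisfies (1) for all centers in $V$, with a constant $\alpha\le1$ that does not depend on $V$ or $P$ and has $\alpha^{-2}\lesssim\log N\log(N/\varepsilon)$.

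**Step 5: general distributions.** Choose increasing finite sets $V_m$ whose union is dense in $\mathcal D_N$, and measurable nearest-point maps $r_m:\mathcal D_N\to V_m$. Apply Steps 1–4 to the image of $P$ under $r_m$, obtaining $\Phi_m$. Put
$$d_m(x,y)=\|\Phi_m(r_mx)-\Phi_m(r_my)\| .$$
Along a subsequence, $d_m$ converges on all pairs from $\bigcup_mV_m$. Stability then gives convergence on all pairs from $\mathcal D_N$. The limit is at most $d_B$, and its square is conditionally negative definite. By Schoenberg's characterization of Hilbert distances, it equals $\|\Phi(x)-\Phi(y)\|$ for a stable $\Phi:\mathcal D_N\to\ell_2$.

If $\|\Phi(x)-\Phi(y)\|<\alpha d(x,y)$, then $d_m(x,y)<\alpha d(r_mx,r_my)$ for all large $m$ in the subsequence. Fatou's lemma gives (1) for every center in $\mathcal D_N$.

**Step 6: centers of arbitrary cardinality.** Let $t(D)$ be the $(N+1)$-th largest value of $\delta$ on $D$, or zero if $D\in\mathcal D_N$. An optimal matching shows that $t$ is 1-Lipschitz. Obtain $\sigma(D)\in\mathcal D_N$ by deleting the points with $\delta\le t(D)$ and translating the others by $(t(D),-t(D))$.

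Shrinking two diagrams by the same amount does not increase their distance. Changing that amount by $u$ moves the result by at most $|u|$. Hence $\sigma$ is 2-Lipschitz, fixes $\mathcal D_N$, and satisfies $d_B(D,\sigma D)\le t(D)$.

The map $\widetilde\Phi=(\Phi\circ\sigma,t)/\sqrt5$ is therefore stable on $\mathcal D$. If $D\in\mathcal D_N$ lies outside the set $B_\alpha(\sigma c)$ for $\Phi$, then
$$\|\widetilde\Phi(D)-\widetilde\Phi(c)\|\ge\frac{\alpha\,d_B(D,\sigma c)+t(c)}{\sqrt{10}}\ge\frac\alpha{\sqrt{10}}\,d_B(D,c).$$
Taking $A_0$ large enough completes the proof. □

### A.5 REMAINING PROOFS

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $\varepsilon/K$, and put $\alpha=\alpha(N,\varepsilon/K)$. Exclude $\bigcup_{c\in C}B_\alpha(c)$, which has mass at most $\varepsilon$. Suppose a remaining diagram $D$ has the stated margin, with nearest center $c$. For every other $c'\in C$,
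$$\|\Phi(D)-\Phi(c')\|\ge\alpha\,d_B(D,c')>d_B(D,c)\ge\|\Phi(D)-\Phi(c)\| .\qquad\square$$

*Proof of Lemma 4.3.* Each point of $C_0$ has $P'$-mass at least $1/(2K)>\varepsilon$, so it belongs to no $B_\alpha(c)$. If $c_0\in C_0$ is nearest to $D$, then
$$d_B(D,c)\le\rho(D)+\alpha^{-1}\|\Phi(c_0)-\Phi(c)\|\le\alpha^{-1}\big(\|\Phi(D)-\Phi(c)\|+2\rho(D)\big).$$
When $D\notin B_\alpha(c)$, the final bound holds without the term $2\rho(D)$.

Let $W$ be the union of the sets $B_\alpha(c)$ over the values of $T$, and put $R_T=\mathbb E\,d_B(D,T(D))^2<\infty$. Since $R^*\le R_T$, definition (2) gives
$$\mathbb E[\rho^2\mathbf 1_W]\le2K\varepsilon R_{\mathcal D}(C_0)\le2K\gamma\varepsilon R_T .$$
By Minkowski's inequality,
$$\sqrt{R_T}\le\alpha^{-1}\big(\mathbb E\|\Phi(D)-\Phi(T(D))\|^2\big)^{1/2}+\alpha^{-1}\sqrt{8K\gamma\varepsilon}\,\sqrt{R_T}.$$
The last term is at most $\sqrt{R_T}/2$, and the claim follows. □

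*Proof of Theorem 4.4.* If $R^*=0$, the support of $P$ has at most $K$ points, and we take it as $C_0$. Otherwise, take a codebook with risk at most $2R^*$ and apply the map $\sigma$ of Step 6 to its centers. For $D\in\mathcal D_N$ we have $d_B(D,\sigma c)\le2d_B(D,c)$, so the resulting $C_0$ works with $\gamma=8$.

Apply Theorem 4.1 to $P'$, with $\varepsilon$ from (3). Lemma 4.3 gives the upper bound for every assignment rule, with $\Gamma=4\alpha^{-2}\lesssim\log N\log(NK)$. For the upper bound in (4), use the rule that selects the nearest embedded center. The lower bounds follow from stability. □

*Proof of Theorem 4.5.* We use multiplicative weights, as in Hardt and Rothblum [2010]. Rounding coordinates gives an $r/4$-net $V$ of $\mathcal D_N^1$ with $\log|V|\lesssim H$. Let $\bar P$ be the law of the rounded diagram, and put $\alpha=\alpha(N,\varepsilon/16)$. It suffices to obtain $\bar P(B_\alpha(c))\le\varepsilon$ for every $c\in V$. Indeed, undoing the rounding changes both the bottleneck distance and the embedded distance by at most $r/2$.

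Start with the uniform distribution $Q$ on $V$, and run at most $m=\lfloor8\log|V|/\varepsilon\rfloor+1$ rounds. In each round:

1. Apply Theorem 4.1 to $Q$ with parameter $\varepsilon/16$.
2. Estimate every $\bar P(B_\alpha(c))$ from a fresh batch of $O(\varepsilon^{-1}\log(m|V|/\zeta))$ samples.
3. If every estimate is at most $\varepsilon/2$, output the current embedding. Otherwise, multiply $Q$ by $e$ on one set with a larger estimate, and renormalize.

If no round produces an output, return the zero map.

By Chernoff bounds, with probability at least $1-\zeta$ the following holds in every round: each set of mass above $\varepsilon$ has estimate above $\varepsilon/2$, and each set of mass below $\varepsilon/4$ has estimate at most $\varepsilon/2$. On this event, any output of item 3 is correct. Each update decreases $\mathrm{KL}(\bar P\|Q)$ by at least
$$\varepsilon/4-\log\big(1+(e-1)\varepsilon/16\big)\ge\varepsilon/8 .$$
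The divergence starts at no more than $\log|V|$, so there are fewer than $m$ updates. Multiplying the batch size by $m$ gives the stated sample bound. □

*Proof of Proposition 4.6.* Squared distances are linear in the Gram matrix, and the positive parts can be represented by auxiliary variables. Step 2 is thus a semidefinite program of polynomial size. The embedding of Theorem 4.1 for $P'$ is feasible, because each positive part is at most $\mathbf 1_{B_\alpha(c)}(D)$.

Conversely, every solution satisfies $P'(B_{\alpha/2}(c))\le4\varepsilon/3$ for all $c\in S$. By (3), Lemma 4.3 applies with $\mathcal X=S$ and parameters $\alpha/2$ and $4\varepsilon/3$. The choice of $c_k^{\rm snap}$ gives
$$\|\Phi(D)-\Phi(c_k^{\rm snap})\|\le2\|\Phi(D)-\mu_k\|\qquad(D\in S).$$
Assigning each diagram according to its nearest $\mu_k$ yields $\widehat R_{\mathcal D}(C^{\rm snap})\le64\alpha^{-2}\widehat R_\Phi(M)$.

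Finally, moving each center of any codebook to its nearest sample diagram multiplies the empirical risk by at most $4$. Stability gives the second inequality. □

*Proof of Theorem 5.1.* For every $R>0$, the map
$$x\mapsto\{(x_{2i-1},\,10Ri+x_{2i})\}_{i=1}^N \tag{14}$$
embeds the cube $[0,R]^{2N}\subset\ell_\infty^{2N}$ isometrically in $\mathcal D_N$. Indeed, matching equal indices costs at most $R$, and every other matching costs more.

*The example.* Take a cubic graph on $n_0\in[N^{1/4}/4,N^{1/4}/2]$ vertices whose spectral gap is bounded below by an absolute constant [Hoory et al., 2006]. Replace each edge by a path of $k=\lceil N^{1/4}\rceil$ unit edges, and call the resulting graph $X$. For large $N$, we have $n_0k\le|X|\le2\sqrt N<N$.

For an integer $1\le m\le\sqrt N$, give $X^m$ the maximum of the coordinate graph distances. Recording the distances to all vertices of $X$ in each coordinate embeds $X^m$ isometrically in a cube of $\ell_\infty^{2N}$. By (14), we may regard $X^m$ as a subset of $\mathcal D_N$. Let $P$ be uniform on it.

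A ball of radius $kr$ in $X$ has $O(k2^r)$ vertices. Hence, for large $N$ and every $x\in X$,
$$\text{at least three quarters of }X\text{ lies at distance}\gtrsim k\log N\text{ from }x. \tag{15}$$

*The spectral gap of $X$.* Let $F:X\to\mathbb R$, and let $\bar F$ be its mean over the original vertices. Applying Cauchy–Schwarz along the subdivided edges, and then the expander inequality, gives
$$\sum_{x\in X}(F(x)-\bar F)^2\lesssim k\sum_{x\text{ original}}(F(x)-\bar F)^2+k^2\sum_e(\nabla_eF)^2\lesssim k^2\sum_e(\nabla_eF)^2 .$$
Let $\mathsf L$ be the Laplacian of $X$. The symmetric Markov matrix $\mathsf I-\mathsf L/6$ therefore has its nontrivial eigenvalues in $[0,1-g]$, for some $g$ with $k^{-2}\lesssim g\le k^{-2}$. In particular, $gm\le1$.

*A coordinate that the embedding nearly ignores.* Let $\Phi$ be stable, with Hoeffding decomposition $\Phi=\sum_{J\subset[m]}\Phi_J$ under $P$. Draw $y\sim P$, and obtain $y'$ by taking one independent Markov step in every coordinate. The distance from $y$ to $y'$ is at most $1$, so
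$$1\ge\mathbb E\|\Phi(y)-\Phi(y')\|^2\ge2\sum_J\big(1-(1-g)^{|J|}\big)\mathbb E\|\Phi_J\|^2\ge g\sum_J|J|\,\mathbb E\|\Phi_J\|^2 .$$
Write $y^{i\to x}$ for $y$ with its $i$-th coordinate replaced by $x$. For an independent uniform $x\in X$,
$$\sum_i\mathbb E\|\Phi(y)-\Phi(y^{i\to x})\|^2=2\sum_J|J|\,\mathbb E\|\Phi_J\|^2\lesssim k^2 .$$
Thus some fixed $i$ and $x$ satisfy
$$\mathbb E_y\|\Phi(y)-\Phi(y^{i\to x})\|^2\lesssim k^2/m. \tag{16}$$

*Part 1.* Take $m=1+\lfloor\log K/\log N\rfloor$, which is at most $\sqrt N$ for large $N$. The codebook $C=\{y:y_i=x\}$ has $|X|^{m-1}\le K$ centers. By (15) and (16), $R_{\mathcal D}(C)\gtrsim k^2\log^2N$ and $R_\Phi(\Phi(C))\lesssim k^2/m$. Hence $\Gamma\gtrsim m\log^2N\gtrsim\log N\log(NK)$.

*Part 2.* Take $m=\max\{1,\lfloor\log(1/\varepsilon)/\log N\rfloor\}\le\sqrt N$. If $m=1$, at least a quarter of $X$ lies outside $B_\alpha(x)$ and satisfies the distance bound in (15). If $m\ge2$, every atom of $P$ has mass greater than $N^{-m}\ge\varepsilon$, so no contracted set contains an atom. In both cases, (15) and (16) give $\alpha^2k^2\log^2N\lesssim k^2/m$. Hence $\alpha^{-2}\gtrsim m\log^2N\gtrsim\log N\log(N/\varepsilon)$. □

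*Proof of Proposition 5.2.* Taking $P$ to be a point mass in (4) gives $d_B(D,c)^2\le\Gamma\|\Phi(D)-\Phi(c)\|^2$ for all $D,c\in\mathcal D_N$. Compose $\Phi$ with (14). By Rademacher's theorem for Hilbert-valued Lipschitz maps, the composition has a derivative $\mathsf J$ at some interior point of the cube. It satisfies $\|\mathsf Je_i\|^2\ge1/\Gamma$ for every coordinate vector $e_i$, and $\|\mathsf Jv\|\le1$ for every $v\in\{-1,1\}^{2N}$. Averaging over $v$ gives
$$1\ge\sum_{i=1}^{2N}\|\mathsf Je_i\|^2\ge2N/\Gamma .\qquad\square$$
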